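# A SHORT PROOF OF THE CONVERGENCE RATE FOR GRAPH ESTIMATORS OF GEODESIC DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal X_n$ be a sample lying within Hausdorff distance $\rho_n$ of its compact support $M\subset\mathbb R^d$. Aaron and Bodart proved that, when $M$ is geodesically smooth, shortest paths in the $r_n$-neighbourhood graph of $\mathcal X_n$ estimate geodesic distances with uniform error $\mathcal O(\max(r_n,\rho_n^2/r_n^2))$. We give a short, self-contained proof of this theorem. The quadratic term, which is the difficult one, comes from the parallelogram law applied to four consecutive points of a curve. This step uses no calculus and no regularity of $M$, so it bounds the estimator from above on an arbitrary compact set.

*Keywords:* Geometric inference; geodesic distance; neighbourhood graph; Isomap

2020 Mathematics Subject Classification: Primary 62R30; Secondary 62G05, 62G20

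## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be independent observations from a distribution $\mathbb P_X$ whose support is an unknown compact set $M\subset\mathbb R^d$. Following [7], join two observations when they are at most $r$ apart, and estimate the geodesic distance on $M$ by the length of a shortest path in the resulting graph. The error depends on $r$ and on an upper bound $\rho$ for the Hausdorff distance
$$d_h(\mathcal X_n,M)=\max_{x\in M}\min_i\|x-X_i\|.$$

Bernstein *et al.* [4] obtained a relative error of order $r^2+\rho/r$, and Arias-Castro and Le Gouic [3] extended this bound to more general sets. To bound the estimator from above, they subdivide a geodesic and move every subdivision point to a nearby observation, at a cost of at most $2\rho$ per point. Aaron and Bodart [1, Theorem 2.1] showed that, on geodesically smooth sets, the error is
$$\mathcal O\big(\max(r,\rho^2/r^2)\big).$$
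This does not follow from the earlier bound: for $r=\rho^{2/3}$, it gives $\rho^{2/3}$ instead of $\rho^{1/3}$. The order $r^2+\rho^2/r^2$ was obtained in [2] for manifolds isometric to a convex domain, and recently by Taupin [6, Theorem 3.5] for sets of positive reach, in the wider setting of conformal metrics.

The proofs in [1] and [6] also move every subdivision point, and then use curvature to control the first-order effect of these moves. In [1], this requires a lower bound on the chords, an expansion of each perturbed chord, an estimate on the variation of the unit chord directions, and a summation by parts. In [6], the variation of these directions is controlled through the reach of the geodesic [6, Lemma 2.5].

We avoid these steps by choosing which points to move. Inscribe a polygon with three sides in a short arc. It has two corners. *We move the flatter corner to an observation and cut off the sharper one.* The gain from the cut absorbs the first-order cost of the move, whatever the shape of the arc. Each arc is thus handled on its own, by completing a square (Proposition 3.1).

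The resulting upper bound needs no assumption on $M$. In [3, Remark 2] it was left open whether the quadratic term extends beyond sets isometric to a convex set. The papers [1] and [6] obtain it for regular sets, together with a curvature term. Here it holds for every compact set, with an absolute constant and no curvature term. We have not found this statement or Proposition 3.1 in the literature. For the easier lower bound we claim no novelty: it is the chord–arc comparison of [4] and [3], which goes back to Dubins [5], and we prove it in a few lines.

Section 2 contains the definitions and statements, and Section 3 the proofs, which use no result from the papers above.

## 2. General framework and main results

We begin by fixing the estimator and the class of sets, both taken from [1].

**Definition 2.1.** For $r>0$, the graph $\mathcal G_r(\mathcal X_n)$ has vertex set $\mathcal X_n$, and an edge of length $\|X_i-X_j\|$ between $X_i$ and $X_j$ whenever $\|X_i-X_j\|\le r$. We write $|\hat\gamma_r(X_i,X_j)|$ for the least length of a path from $X_i$ to $X_j$ in this graph, with the value $+\infty$ if there is no such path.

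A geodesic $\gamma_{x\to y}$ is a shortest curve in $M$ from $x$ to $y$. Its length $|\gamma_{x\to y}|$ is the geodesic distance, which satisfies the triangle inequality.

**Definition 2.2.** Given $K_M>0$, a compact set $M$ is *$K_M$-geodesically smooth* (GS) if:

(i) any two points $x,y\in M$ are joined by a geodesic $\gamma_{x\to y}$ of class $\mathcal C^1$;

(ii) $|\gamma_{x\to y}|\le\beta(\|x-y\|)$ for all $x,y\in M$, for some function $\beta$ with $\lim_{t\to0}\beta(t)=0$;

(iii) the arc-length parametrization of each $\gamma_{x\to y}$ has a $K_M$-Lipschitz derivative.

We attach two constants to a GS set. By (ii), we can fix $\tau\in(0,1/K_M]$ such that, for $x,y\in M$,
$$\|x-y\|\le\tau\quad\Longrightarrow\quad|\gamma_{x\to y}|\le 1/K_M.\tag{2.1}$$
By (ii) and the triangle inequality, $(x,y)\mapsto|\gamma_{x\to y}|$ is continuous on the compact set $M^2$, so it has a finite maximum $D$.

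Parts (a) and (b) of the following theorem are deterministic. Part (c) is Theorem 2.1 of [1], with its standing GS assumption made explicit. We abbreviate 'eventually almost surely' to e.a.s.

**Theorem 2.1.** *Let $M\subset\mathbb R^d$ be compact and $\mathcal X_n\subset M$.*

*(a) Let $\rho\ge d_h(\mathcal X_n,M)$ and $r>2\rho$. If $X_i$ and $X_j$ are joined by a curve in $M$ of finite length $\ell$, then*
$$|\hat\gamma_r(X_i,X_j)|\le\Big(1+\frac{64\rho^2}{(r-2\rho)^2}\Big)\,\ell.\tag{2.2}$$

*(b) If $M$ is GS then, for all $r>0$ and all $i,j$,*
$$|\hat\gamma_r(X_i,X_j)|\ge\Big(1-\frac{r^2}{\tau^2}\Big)\,|\gamma_{X_i\to X_j}|.\tag{2.3}$$

*(c) Let $M$ be GS. Let $(\rho_n)$ and $(r_n)$ be possibly random sequences with $\rho_n\ge d_h(\mathcal X_n,M)$ e.a.s. and $r_n>2\rho_n$, such that $\rho_n\to0$ and $\rho_n/r_n\to0$ almost surely. Then*
$$\max_{i,j}\big|\,|\hat\gamma_{r_n}(X_i,X_j)|-|\gamma_{X_i\to X_j}|\,\big|=\mathcal O\Big(\max\Big(r_n,\frac{\rho_n^2}{r_n^2}\Big)\Big)\quad\text{e.a.s.},\tag{2.4}$$
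*with a constant depending only on $M$.*

Since (2.3) is quadratic in $r$, parts (a) and (b) give more than (2.4). The rate $(\ln n/n)^{2/(3d')}$ of [1, Corollary 2.1] improves to the following one, which was obtained in expectation for sets of positive reach in [6, Corollary 4.3]. Here $\mathcal B(x,\varepsilon)$ denotes a closed Euclidean ball.

**Corollary 2.1.** *Let $M$ be GS, and suppose that there are $c,\lambda,d'>0$ such that $\mathbb P_X(\mathcal B(x,\varepsilon))\ge c\,\varepsilon^{d'}$ for all $x\in M$ and $0<\varepsilon\le\lambda$. If $r_n=A(\ln n/n)^{1/(2d')}$ with $A>0$, then*
$$\max_{i,j}\big|\,|\hat\gamma_{r_n}(X_i,X_j)|-|\gamma_{X_i\to X_j}|\,\big|=\mathcal O\Big(\Big(\frac{\ln n}{n}\Big)^{1/d'}\Big)\quad\text{e.a.s.}$$

## 3. Proofs of the results

The upper bound rests on the following property of four points.

**Proposition 3.1.** *Let $h>0$, and let $x_0,x_1,x_2,x_3\in\mathbb R^d$ satisfy $\|x_{k+1}-x_k\|\le h$ for $k=0,1,2$. Then there is $z\in\{x_1,x_2\}$ such that every point $Y$ with $\|Y-z\|\le\rho$ satisfies*
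$$\|Y-x_0\|+\|x_3-Y\|\le3h\Big(1+\frac{\rho^2}{h^2}\Big).$$

*Proof.* Put $u=x_1-x_0$, $v=x_2-x_1$ and $w=x_3-x_2$. Reversing the order of the four points if necessary, we may assume that
$$\|u-v\|\le\|v-w\|=:\delta,$$
and we take $z=x_1$. The parallelogram law and the triangle inequality give
$$\|v+w\|^2\le4h^2-\delta^2,\qquad\|2u-v-w\|=\|2(u-v)+(v-w)\|\le3\delta.$$
Write $Y=x_1+e$ with $\|e\|\le\rho$. The two distances in the statement are $p=\|u+e\|$ and $q=\|v+w-e\|$, and
$$\begin{aligned}2p^2+q^2&=2\|u\|^2+\|v+w\|^2+2\langle2u-v-w,\,e\rangle+3\|e\|^2\\&\le6h^2-\delta^2+6\delta\rho+3\rho^2\\&=6h^2+12\rho^2-(\delta-3\rho)^2.\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$(p+q)^2\le\tfrac32(2p^2+q^2)\le9h^2+18\rho^2\le(3h+3\rho^2/h)^2.\qquad\square$$

### 3.1. Proof of Theorem 2.1

**(a)** If $\ell\le r$, the edge $[X_i,X_j]$ belongs to the graph and has length at most $\ell$. Otherwise, set $R=r-2\rho$, $m=\lceil4\ell/(3R)\rceil$ and $h=\ell/(3m)$. Since $t\le\lceil t\rceil\le2t$ for $t\ge1$, we have
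$$R/8\le h\le R/4.$$
Let $X_i=x_0,x_1,\dots,x_{3m}=X_j$ divide the curve into arcs of length $h$. For $k=1,\dots,m$, apply Proposition 3.1 to $x_{3k-3},\dots,x_{3k}$. It selects $x_{3k-2}$ or $x_{3k-1}$, and we choose an observation $Y_k$ within $\rho$ of the selected point.

Consecutive terms of the sequence $X_i,Y_1,\dots,Y_m,X_j$ are at most $4h+2\rho\le r$ apart, so this sequence is a path in $\mathcal G_r(\mathcal X_n)$. Inserting $x_{3k}$ between $Y_k$ and $Y_{k+1}$ cannot decrease its Euclidean length. Hence
$$|\hat\gamma_r(X_i,X_j)|\le\sum_{k=1}^m\big(\|Y_k-x_{3k-3}\|+\|x_{3k}-Y_k\|\big)\le\ell\Big(1+\frac{\rho^2}{h^2}\Big)\le\ell\Big(1+\frac{64\rho^2}{R^2}\Big).$$

**(b)** We may assume that $r\le\tau$, since otherwise the right-hand side of (2.3) is not positive. Let $[x,y]$ be an edge of the graph with $x\ne y$, and let $\Gamma\colon[0,s]\to M$ parametrize $\gamma_{x\to y}$ by arc length. As $\dot\Gamma$ has unit norm and is $K_M$-Lipschitz,
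$$\|y-x\|\ge\langle y-x,\dot\Gamma(0)\rangle=\int_0^s\Big(1-\tfrac12\|\dot\Gamma(t)-\dot\Gamma(0)\|^2\Big)\mathrm dt\ge s\Big(1-\frac{K_M^2s^2}{6}\Big).\tag{3.1}$$
By (2.1) we have $K_Ms\le1$, so (3.1) gives $s\le2r$. Therefore $K_M^2s^2/6\le r^2/\tau^2$, and (3.1) yields
$$\|y-x\|\ge(1-r^2/\tau^2)\,|\gamma_{x\to y}|.$$
Sum this over the edges of any path from $X_i$ to $X_j$. The triangle inequality for the geodesic distance then gives (2.3).

**(c)** Almost surely, for all large $n$, we have $\rho_n\ge d_h(\mathcal X_n,M)$ and $r_n-2\rho_n\ge r_n/2$. Apply (a) to a geodesic, and combine (b) with the fact that the estimator is nonnegative. For all $i,j$, we obtain
$$-D\min\Big(1,\frac{r_n^2}{\tau^2}\Big)\le|\hat\gamma_{r_n}(X_i,X_j)|-|\gamma_{X_i\to X_j}|\le256\,D\,\frac{\rho_n^2}{r_n^2}.\tag{3.2}$$
Since $\min(1,t^2)\le t$ for $t\ge0$, this proves (2.4). $\square$

### 3.2. Proof of Corollary 2.1

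We use a standard covering argument, as in [1, Section 3.2]. Put $\varepsilon_n=(4\ln n/(cn))^{1/d'}$, and take $n\ge2$ large enough that $\varepsilon_n\le\lambda$. Choose a maximal family of disjoint balls of radius $\varepsilon_n$ centred in $M$. Each has probability at least $4\ln n/n$, so there are at most $n$ of them. The probability that one of them contains no observation is therefore at most $n\,\mathrm e^{-4\ln n}=n^{-3}$.

By maximality, every point of $M$ is within $2\varepsilon_n$ of a centre. The Borel–Cantelli lemma thus gives $d_h(\mathcal X_n,M)\le3\varepsilon_n$ e.a.s. Now (3.2) applies with $\rho_n=3\varepsilon_n$, and both $r_n^2$ and $\rho_n^2/r_n^2$ are of order $(\ln n/n)^{1/d'}$. $\square$

## References

[1] Aaron, C. and Bodart, O. (2018). Convergence rates for estimators of geodesic distances and Fréchet expectations. *J. Appl. Prob.* **55,** 1001–1013.

[2] Arias-Castro, E., Javanmard, A. and Pelletier, B. (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* **21.** arXiv:1810.09569.

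[3] Arias-Castro, E. and Le Gouic, T. (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. *Discrete Comput. Geom.* **62,** 1–28. Numbering as in arXiv:1706.09441.

[4] Bernstein, M., de Silva, V., Langford, J. C. and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Tech. Rep., Stanford University.

[5] Dubins, L. E. (1957). On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.* **79,** 497–516.

[6] Taupin, J. (2026). Estimation of conformal metrics. In *Proc. SoCG 2026* (LIPIcs **367**), Article 92. Numbering as in arXiv:2602.16466.

[7] Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290,** 2319–2323.
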